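\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Exact coupling thresholds for the consensus functions of multiagent networks with Lipschitz nonlinear dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when the consensus function of a Lipschitz nonlinear multiagent network with connected undirected switching topologies can be chosen as a solution of the agent dynamics. Xi, Fan, Liu and Zheng stated that it always can. The statement holds for scalar agents, and it holds in any dimension if the disagreement decays exponentially at a rate of at least $\mu_*/m$. Here $\mu_*$ is read from the pseudospectrum of the linear part, $m=1$ for Lipschitz nonlinearities, and $m=2$ if the Jacobian is also Lipschitz. The main result is that this rate cannot be lowered when the agents are coupled through a multiple of the identity and the linear part either has four or more identical axes or is normal with at least two eigenvalues to the right of $-\mu_*$. Below the threshold there is a smooth time-varying nonlinearity for which guaranteed-cost consensus is reached exponentially, while almost every trajectory on a fixed graph is at unbounded distance from every solution of the agent. With one more state, such trajectories also occur for a time-invariant nonlinearity. In particular, for identity-coupled agents of order at least three with no linear part and Lipschitz constant below $\gamma$, coupling strength $\gamma$ ensures consensus, but the least strength that ensures the statement is $2\gamma$ for $m=1$ and $3\gamma/2$ for $m=2$. Finally, a planar Lipschitz agent is given that always comes to rest in isolation but can drift to infinity in a synchronized network.
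\end{abstract}

\section{Introduction}\label{s1}

A leaderless network that reaches consensus raises two questions: how fast the agents approach each other, and what they do together afterwards. The common motion is described by the consensus function. Since a diffusive protocol vanishes at agreement, one expects this function to be a solution of the dynamics of a single agent. If so, the long-term behavior of the whole network can be studied on one agent.

For identical linear agents on undirected graphs the expectation is correct, because the average state solves the agent equation. See \cite{SS} for the linear theory and \cite{BM} for recent work on how network perturbations distort the common trajectory. For Lipschitz nonlinear agents, criteria for synchronization under switching were given in \cite{Yang} and \cite{Xi}. Lu and Chen \cite{LC} stressed that approaching the synchronization manifold is different from approaching a given solution of the agent. Averaged models of nonlinear networks were justified in \cite{PL,LS} under stability assumptions on the averaged dynamics.

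Xi, Fan, Liu and Zheng \cite{Xi} designed a guaranteed-cost protocol from a Riccati equation. They also stated, with no stability assumption, that whenever consensus is reached the consensus function is the agent solution issued from the average initial state \cite[Theorem 1]{Xi}. Their argument shows that the average state solves the agent equation up to a defect that tends to zero, and then drops the defect. In dynamical systems the missing step is called the existence of an asymptotic phase. It is known to be valid when the defect decays faster than the flow can contract \cite{Hirsch,BH}, or when there is a suitable spectral gap \cite{Mik}. It is also known that decaying perturbations can change the limiting behavior of a differential equation \cite{Thieme}. In a network, however, the defect cannot be chosen freely, since it is produced by the disagreement through the nonlinearity of the agent itself. Three problems arise: (i) whether exponential consensus is enough for an asymptotic phase; (ii) if not, what the least sufficient coupling strength is; (iii) how far the network can depart from the agent dynamics below that strength.

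This paper solves these problems for coupling through a multiple of the identity and for two classes of linear parts. Two numbers $\omega$ and $\mu_*$ are computed from the linear part and the Lipschitz bound $\gamma$. Coupling strength $\omega$ guarantees exponential consensus. The least strength that guarantees an asymptotic phase is exactly $\omega+\mu_*/m$, where $m=1$ for Lipschitz nonlinearities and $m=2$ for those that also have a Lipschitz Jacobian. The two classes are the normal matrices with at least two eigenvalues to the right of $-\mu_*$, and arbitrary matrices repeated on at least four axes.

The sufficient condition is an application of the gap method of \cite{Mik}. The contribution lies in the converse results, which to my knowledge are new and have three features. Firstly, they match the sufficient condition exactly, including the boundary case, and they can be realized with the Riccati gain of \cite{Xi}. Secondly, the failure is not exceptional. For one time-varying nonlinearity, it occurs from almost every initial state on every fixed graph with the given coupling strength, and the distance to every agent solution is unbounded. Thirdly, the gap between the two thresholds can grow with the order $d$ of the agent. For symmetric linear parts and $d\ge2$, the worst-case required rate over time-varying nonlinearities is exactly $2d\gamma/m$. The construction draws on two older ideas: alternating long periods of contraction and expansion, as in Perron's example \cite{Perron}, and passing a solution along a chain of eigenvectors by a small perturbation, as in \cite{EKZ}.

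Section \ref{s2} states the problem. Section \ref{s3} gives conditions under which the consensus function obeys the agent dynamics. Section \ref{s4} proves the exact thresholds. Section \ref{s5} gives an explicit planar example, and Section \ref{s6} concludes. Two standard facts are recalled in Section \ref{s7}.

\emph{Notations}: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $s_{\min}$ is the least singular value. The all-ones vector is $\one$, the Kronecker product is $\otimes$, and $\ii=\sqrt{-1}$. Inequalities between symmetric matrices refer to definiteness. The letter $C$ denotes a positive constant that may change from line to line.

\section{Problem description}\label{s2}

Consider $N\ge2$ agents with states $x_i\in\R^d$ and the protocol of \cite{Xi}:
\begin{equation}\label{net}
\dot x_i=Ax_i+f(t,x_i)+Bu_i,\qquad
u_i=K\sum_{l=1}^N w_{\sigma(t),il}\,(x_l-x_i).
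\end{equation}
The signal $\sigma$ has a positive dwell time and selects from a finite set of connected undirected graphs with nonnegative weights. Constant signals are allowed. Let $L_{\sigma(t)}$ be the Laplacian, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the least and greatest nonzero Laplacian eigenvalues over the set. For positive definite $Q$ and $R$, the cost is
\[
J_C=\int_0^\infty\Big(\sum_i u_i^TRu_i+\sum_{i,l}w_{\sigma(t),il}(x_l-x_i)^TQ(x_l-x_i)\Big)dt .
\]

Fix $\gamma>0$. Let $\F_1$ be the class of continuous $f$ that are Lipschitz in $x$, uniformly in $t$, with some constant $\gamma_f<\gamma$. Let $\F_2$ consist of those $f\in\F_1$ whose Jacobian $D_xf$ exists and is Lipschitz in $x$, uniformly in $t$. The model in \cite{Xi} lets $f$ depend on time, although the dependence is not displayed there. Both the time-varying and the time-invariant cases are treated below. Put
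\[
\bar x=\frac1N\sum_i x_i,\qquad e_i=x_i-\bar x,\qquad \E=\Big(\frac1N\sum_i|e_i|^2\Big)^{1/2}.
\]

\begin{df}
Network \eqref{net} \emph{synchronizes at rate} $\mu>0$ if $\E(t)\le Ce^{-\mu t}\E(0)$ for all initial states and switching signals.
\end{df}

The integrand of $J_C$ is at most a constant times $\E^2$. Such a network therefore has $J_C\le C\E(0)^2$ and achieves guaranteed-cost consensus. A consensus function is any $c(t)$ with $x_i(t)-c(t)\to0$ for all $i$. The question is whether one such function solves the agent equation
\begin{equation}\label{agent}
\dot c=Ac+f(t,c).
\end{equation}

\begin{df}
A trajectory of \eqref{net} \emph{has an asymptotic phase} if $x_i(t)-c(t)\to0$ for all $i$ and some solution $c$ of \eqref{agent}. It \emph{escapes} if $\sup_{t\ge0}|\bar x(t)-c(t)|=\infty$ for every solution $c$ of \eqref{agent}.
\end{df}

The answer is expressed through the continuous function
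\[
\varrho(\alpha)=\min_{\nu\in\R}s_{\min}\big(A+(\alpha+\ii\nu)I\big),\qquad\alpha\in\R,
\]
and the two numbers
\begin{equation}\label{thresholds}
\omega=-\inf\{\alpha:\varrho(\alpha)<\gamma\},\qquad
\mu_*=\min\{\alpha\ge0:\varrho(\alpha)\ge\gamma\}.
\end{equation}
Thus $\omega$ is the supremum of the real parts in the open $\gamma$-pseudospectrum of $A$. The line $\operatorname{Re}s=-\mu_*$ is the first vertical line, going left from the imaginary axis, that misses this set. If $\mu_*>0$, then $\varrho<\gamma$ on $[0,\mu_*)$ and $\omega>0$. If $A$ is normal and its eigenvalues have real parts $a_1\ge\dots\ge a_d$, then
\begin{equation}\label{normal}
\varrho(\alpha)=\min_j|a_j+\alpha|,\qquad\omega=a_1+\gamma .
\end{equation}

\section{Consensus functions}\label{s3}

This section collects the positive results. The graphs are undirected, so $\sum_iu_i=0$ and
\begin{equation}\label{mean}
\dot{\bar x}=A\bar x+f(t,\bar x)+g(t),\qquad g(t)=\frac1N\sum_i\big(f(t,x_i)-f(t,\bar x)\big).
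\end{equation}
For $f\in\F_m$ the defect satisfies
\begin{equation}\label{defect}
|g(t)|\le C\E(t)^m .
\end{equation}
For $m=1$ this is the Lipschitz condition. For $m=2$ it follows from Taylor's formula, since $\sum_ie_i=0$ cancels the linear term. The first lemma is the Lyapunov argument of \cite{Xi} with the rate made explicit.

\begin{lem}\label{rate}
Let $f\in\F_1$.
\begin{itemize}
\item[(a)] The network synchronizes at rate $\mu>0$ if some $P>0$ satisfies, for all $\lambda\in[\lambda_{\min},\lambda_{\max}]$,
\[
(A-\lambda BK)^TP+P(A-\lambda BK)+P^2+\gamma_f^2I+2\mu P\le0 .
\]
\item[(b)] There are $P>0$ and $\delta>0$ with
\begin{equation}\label{P}
A^TP+PA+P^2+\gamma_f^2I\le2(\omega-\delta)P .
\end{equation}
If $BK=kI$ with $k>0$ and $k\lambda_{\min}\ge\omega$, the network synchronizes at rate $k\lambda_{\min}-\omega+\delta$.
\end{itemize}
\end{lem}

\begin{proof}
Let $V=\sum_ie_i^TPe_i$. Since $\sum_ie_i=0$, the contribution of $f$ to $\dot V$ is
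\[
2\sum_ie_i^TP\big(f(t,x_i)-f(t,\bar x)\big)\le\sum_ie_i^T(P^2+\gamma_f^2I)e_i .
\]
Diagonalizing $L_{\sigma(t)}$ on $\one^\perp$ gives $\dot V\le-2\mu V$, which proves (a). The matrix $A-\omega I$ is Hurwitz and $\varrho(-\omega)\ge\gamma>\gamma_f$, so the bounded real lemma in Section \ref{s7} gives \eqref{P}. The rest of (b) follows from (a).
\end{proof}

\begin{thm}\label{suff}
Let $f\in\F_m$ with $m\in\{1,2\}$, and let $A$, $B$, $K$ be arbitrary. If the network synchronizes at a rate $\mu>0$ with $m\mu\ge\mu_*$, then every trajectory has an asymptotic phase $c$. Moreover, $|c(t)-\bar x(t)|\le Ce^{-\alpha t}\E(0)^m$ for some $\alpha>0$.
\end{thm}

\begin{proof}
Since $\varrho(\mu_*)\ge\gamma>\gamma_f$, continuity gives $\alpha\in(0,m\mu)$ with $\varrho(\alpha)>\gamma_f$. By Plancherel's theorem, $\mathcal G=(d/dt-A-\alpha I)^{-1}$ maps $L^2(\R;\R^d)$ into $H^1(\R;\R^d)$, and its norm on $L^2$ is $1/\varrho(\alpha)$. For $v\in L^2$ set
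\[
H(v)(t)=e^{\alpha t}\big[f(t,\bar x+e^{-\alpha t}v)-f(t,\bar x)-g(t)\big]\quad(t\ge0),
\]
and set $H(v)(t)=0$ for $t<0$. The map $H$ is $\gamma_f$-Lipschitz on $L^2$, and $\|H(0)\|_{L^2}\le C\E(0)^m$ by \eqref{defect}. Hence $\mathcal GH$ is a contraction. Its fixed point satisfies
\[
\sup_t|v(t)|\le C\|v\|_{H^1}\le C\E(0)^m .
\]
By \eqref{mean}, $c=\bar x+e^{-\alpha t}v$ solves \eqref{agent} for $t\ge0$.
\end{proof}

For scalar agents no rate is needed.

\begin{thm}\label{scalar}
If $d=1$ and $f\in\F_1$, then every trajectory that reaches consensus has an asymptotic phase.
\end{thm}

\begin{proof}
Write $F(t,x)=Ax+f(t,x)$, $x_+=\max_ix_i$ and $x_-=\min_ix_i$. It suffices to find a solution of \eqref{agent} that stays in $[x_-(t),x_+(t)]$.

If $BK\le0$, then $\dot x_+\ge F(t,x_+)$ and $\dot x_-\le F(t,x_-)$ almost everywhere. By comparison, every solution that starts in the interval stays there.

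If $BK>0$, the inequalities are reversed, so a solution that is outside the interval at one time is outside at all later times. The solution with $c(T)=\bar x(T)$ therefore lies in the interval on $[0,T]$. Let $T\to\infty$ along a sequence for which $c(0)$ converges. Continuous dependence on the initial state gives the required solution.
\end{proof}

\begin{rmk}
The initial value $c(0)=\bar x(0)$ stated in \cite{Xi} can be wrong even when an asymptotic phase exists. Take $d=1$ and $F(x)=x+\sqrt{1+x^2}$, which is increasing and strictly convex. From unequal initial states, $\dot{\bar x}>F(\bar x)$. So $\bar x-c$ is positive and increasing for the solution with $c(0)=\bar x(0)$, whatever the gain. Theorem \ref{suff} gives a substitute: above the threshold, some asymptotic phase starts within $C\E(0)^m$ of the average.
\end{rmk}

\section{Exact coupling criteria}\label{s4}

In this section $BK=kI$ with $k>0$, and $\kappa=k\lambda_{\min}$ is called the coupling strength. For a fixed graph, $\kappa=k\lambda_2$, where $\lambda_2$ is the least nonzero eigenvalue of its Laplacian $L$. The converse results assume $\mu_*>0$ and one of the following conditions.
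\begin{itemize}
\item[(A1)] $A$ is normal and at least two of its eigenvalues, counted with multiplicity, have real part greater than $-\mu_*$.
\item[(A2)] $A=A_0\otimes I_{n_0}$, where $A_0$ is any real square matrix and $n_0\ge4$.
\end{itemize}
Theorem \ref{scalar} shows that some condition of this kind is needed.

The construction uses approximate solutions of the adjoint equation. A \emph{mode} is a smooth curve $q:\R\to\R^d$ of unit vectors with all derivatives bounded. Its \emph{residual} at the rate $\alpha$ is $\dot q+(A^T+\alpha I)q$. The mode \emph{admits} $\alpha$ if the supremum of the norm of this residual is less than $\gamma$. The admitted rates form an open interval, by convexity of the norm. Two modes $q$ and $q'$ are \emph{orthogonal} if, at each time, both $q$ and $\dot q+A^Tq$ are orthogonal to both $q'$ and $\dot q'+A^Tq'$. Their residuals are then orthogonal at any rates.

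\begin{lem}\label{modes}
Assume $\mu_*>0$ and (A1) or (A2). There are positive numbers $\omega'<\omega$ and $\beta_0<\mu_*$, as close to $\omega$ and $\mu_*$ as desired, numbers $\beta_1,\dots,\beta_n$ with $\beta_n<0$, and modes $q_0,\dots,q_n$ with the following properties. The mode $q_0$ admits $-\omega'$. For $1\le l\le n$, the mode $q_l$ admits $\beta_{l-1}$ and $\beta_l$ and is orthogonal to $q_{l-1}$.
\end{lem}

\begin{proof}
Under (A1), write $A=S+W$ with $S$ symmetric, $W$ skew-symmetric and $SW=WS$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $S$ for $a_1\ge\dots\ge a_d$. The residual of the mode $e^{Wt}v_j$ is $(a_j+\alpha)e^{Wt}v_j$. These modes are pairwise orthogonal, and the $j$th admits the interval $U_j=(-a_j-\gamma,-a_j+\gamma)$.

By \eqref{normal}, the intervals $U_j$ cover $[0,\mu_*)$ and miss $\mu_*$. So some $a_j$ equals $\gamma-\mu_*$, and no $a_j$ lies in $(-\mu_*,\gamma-\mu_*)$. Let $j_*$ be the largest index with $a_{j_*}=\gamma-\mu_*$. Exactly $j_*$ of the $a_j$ exceed $-\mu_*$, so $j_*\ge2$. Take $q_0=e^{Wt}v_1$ and $q_1=e^{Wt}v_{j_*}$, with $-\omega'\in U_1$ and $\beta_0\in U_{j_*}$. Since $[0,\beta_0]$ is connected, a finite chain of distinct intervals $U_j$, each meeting the next, leads from $U_{j_*}$ to an interval that contains $0$. Let $q_1,\dots,q_n$ be their modes. Choose $\beta_1,\dots,\beta_{n-1}$ in the consecutive intersections, and choose $\beta_n<0$ in the last interval.

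Under (A2), regard the first two axes as one copy of $\mathbb C^{d_0}$ and the next two as another, where $d_0$ is the order of $A_0$. The copies are orthogonal and invariant under $A^T$. If $\varrho(\alpha)<\gamma$, there are $\nu\in\R$ and a unit vector $v\in\mathbb C^{d_0}$ with $|(A_0^T+(\alpha+\ii\nu)I)v|<\gamma$. Then $e^{\ii\nu t}v$, placed in either copy, is a mode that admits $\alpha$. This gives $q_0$ for values of $\omega'$ arbitrarily close to $\omega$. It also gives an open cover of $[0,\beta_0]$ for any $\beta_0\in(0,\mu_*)$. Choose a chain as before, and place $q_l$ in the first or the second copy according to the parity of $l$.
\end{proof}

\begin{thm}\label{main}
Let $BK=kI$, $m\in\{1,2\}$ and $\kappa\ge\omega$.
\begin{itemize}
\item[(i)] For every $f\in\F_m$, the network synchronizes at a rate greater than $\kappa-\omega$, and so achieves guaranteed-cost consensus.
\item[(ii)] If $\kappa\ge\omega+\mu_*/m$, then every trajectory has an asymptotic phase, for every $f\in\F_m$ and every switching signal.
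\item[(iii)] If $\kappa<\omega+\mu_*/m$ and (A1) or (A2) holds, then there is a smooth $f\in\F_m$, depending only on $A,\gamma,\kappa,m$, with the following property. For every $N\ge2$, every fixed connected graph and every $k$ with $k\lambda_2=\kappa$, the trajectory from Lebesgue-almost every initial state escapes.
\end{itemize}
\end{thm}

\begin{proof}
Parts (i) and (ii) follow from Lemma \ref{rate} and Theorem \ref{suff}. In (iii), time is divided into blocks. In each block one direction first contracts for a long time, and all agent solutions near the average come very close to it in that direction. A nonlinear pulse then converts the remaining disagreement into a displacement of the average. Finally the displacement is turned into an expanding direction and magnified.

\emph{Step 1: parameters.} The hypotheses imply $\mu_*>0$. Apply Lemma \ref{modes} so that $\mu_1=\kappa-\omega'>0$ satisfies $m\mu_1<\beta_0$. If $m=2$, put $\mu_0=0$. If $m=1$, take $\mu_0\in(0,\mu_1)$ close to $\mu_1$. In both cases
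\[
b=\tfrac14(\beta_0-2\mu_1+\mu_0)>0 .
\]
Let $\gamma_1<\gamma$ bound the norms of the finitely many residuals in Lemma \ref{modes}, and put $\epsilon=(\gamma-\gamma_1)/3$. The blocks $[T_j,T_j']$ are defined recursively, with $T_1=2$ and $T_{j+1}=T_j'+2$. Given $T_j$, set
\[
s_j=jT_j,\qquad t_j=T_j+s_j,\qquad S_j=t_j+1+\beta_0s_j/\omega',\qquad\eta_j=e^{-\mu_0s_j}.
\]

\emph{Step 2: the linear part of $f$.} Define a unit vector $q(t)$ and a rate $\alpha(t)$ on block $j$. On $[T_j,S_j+1]$ let $(q,\alpha)=(q_1,\beta_0)$. Then do the following for $l=1,\dots,n$ in turn.
\begin{itemize}
\item Keep $q=q_l$ and move $\alpha$ monotonically from $\beta_{l-1}$ to $\beta_l$.
\item If $l<n$, keep $\alpha=\beta_l$ and let $q=q_l\cos\vartheta+q_{l+1}\sin\vartheta$, where $\vartheta$ goes from $0$ to $\pi/2$ with $|\dot\vartheta|\le\epsilon$.
\end{itemize}
Use the same smooth profiles, constant near their ends, in every block. Finally hold $(q,\alpha)=(q_n,\beta_n)$ until a time $T_j'$ with $\int_{T_j}^{T_j'}\alpha\,dt\le0$. Such a time exists because $\beta_n<0$. By convexity and orthogonality, $r=\dot q+(A^T+\alpha I)q$ satisfies $|r|\le\gamma_1+\epsilon$ throughout the block.

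Let $r_0$ be the residual of $q_0$ at $-\omega'$. Let $\chi_j$ equal $1$ on $[T_j,S_j]$, decrease to $0$ on $[S_j,S_j+1]$ by a fixed smooth profile, and vanish afterwards. On block $j$ put
\[
\Delta(t)=-qr^T-\chi_j\,q_0r_0^T .
\]
Where $\chi_j\ne0$, one has $q\perp q_0$ and $r\perp r_0$. Hence $\|\Delta\|\le\gamma_1+\epsilon$ on the whole block. Continue the formula for one time unit on each side of the block, and multiply it there by a fixed smooth cutoff. This defines $\Delta$ on $\R$, with the same norm bound, with bounded derivatives, and with $\Delta(t)=0$ for $t\le1$. Put
\[
p_j(t)=\exp\Big(\int_{T_j}^t\alpha\Big)q(t),\qquad z_j(t)=e^{-\omega'(t-t_j)}q_0(t).
\]
Since $\Delta^Tq=-r$ on the block and $\Delta^Tq_0=-r_0$ on $[T_j,S_j]$,
\begin{equation}\label{adj}
\dot p_j=-(A+\Delta)^Tp_j\ \text{ on }[T_j,T_j'],\qquad
\dot z_j=-(A+\Delta)^Tz_j\ \text{ on }[T_j,S_j].
\end{equation}
Also $|p_j(T_j)|=1$, $|p_j(T_j')|\le1$ and $|z_j(S_j)|\le e^{-\beta_0s_j}$.

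\emph{Step 3: the pulses.} Fix a smooth nonzero function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$. Define
\begin{equation}\label{f}
f(t,x)=\Delta(t)x+\epsilon\sum_{j\ge1}\chi(t-t_j)\,\eta_j\sin\Big(\frac{z_j(t)^Tx}{\eta_j}\Big)q_1(t).
\end{equation}
The pulses have disjoint supports, and $|z_j|\le1$ on $[t_j,t_j+1]$. Thus $f$ is smooth, $f(t,0)=0$, and $\|D_xf\|\le\gamma_1+2\epsilon<\gamma$. If $m=2$, then $\eta_j=1$ and $D_x^2f$ is bounded. So $f\in\F_m$.

\emph{Step 4: a consequence of staying near an agent solution.} Fix the graph and $k$. On $[T_j,S_j]$ put $\zeta_i=z_j^Tx_i$. By \eqref{adj} and $z_j\perp q_1$, the vector $\zeta\in\R^N$ satisfies
\begin{equation}\label{zeta}
\dot\zeta=-kL\zeta .
\end{equation}
In particular, its average $\bar\zeta$ is constant. Define
\[
D_j=\eta_j\int_{t_j}^{t_j+1}\chi(t-t_j)\,|p_j(t)|\Big[\frac1N\sum_i\sin\frac{\zeta_i(t)}{\eta_j}-\sin\frac{\bar\zeta}{\eta_j}\Big]dt .
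\]
Suppose that a solution $c$ of \eqref{agent} satisfies $|\bar x-c|\le M$ for all $t$. The number $\zeta_c=z_j^Tc$ is also constant on $[T_j,S_j]$, and evaluation at $S_j$ gives
\begin{equation}\label{pin}
|\bar\zeta-\zeta_c|\le Me^{-\beta_0s_j}.
\end{equation}
By \eqref{adj} and \eqref{f}, on the whole block,
\[
\frac{d}{dt}\,p_j^T(\bar x-c)=\epsilon\,\eta_j\,\chi(t-t_j)\,|p_j|\Big[\frac1N\sum_i\sin\frac{\zeta_i}{\eta_j}-\sin\frac{\zeta_c}{\eta_j}\Big],
\]
where the right side is zero outside the pulse. The integral of the left side over the block has modulus at most $2M$. During the pulse $|p_j|\le e^{\beta_0(s_j+1)}$. So by \eqref{pin}, replacing $\zeta_c$ with $\bar\zeta$ changes the integral of the right side by at most $\epsilon e^{\beta_0}M$. Therefore
\begin{equation}\label{Dbound}
|D_j|\le(2/\epsilon+e^{\beta_0})M\quad\text{for all }j .
\end{equation}
It remains to prove that $|D_j|\to\infty$ for almost every initial state.

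\emph{Step 5: the size of $D_j$.} Restrict the initial state $x(0)\in\R^{Nd}$ to a ball of radius $\Gamma\ge1$ about the origin. The network vector field vanishes at the origin and has a global Lipschitz constant $C_1$. Hence $|x(T_j)|\le\Gamma_j:=\Gamma e^{C_1T_j}$, and the map $x(T_j)\mapsto x(0)$ is $e^{C_1T_j}$-Lipschitz. The constants below do not depend on $j$.

Put $y_i=q_0(T_j)^Tx_i(T_j)$, and let $\xi$ be a unit eigenvector of $L$ for $\lambda_2$. Then $\zeta(T_j)=e^{\omega's_j}y$, and \eqref{zeta} gives
\begin{equation}\label{two}
e^{-\kappa}e^{-\mu_1s_j}|\xi^Ty|\le|\zeta(t)-\bar\zeta\one|\le\Gamma_je^{-\mu_1s_j},\qquad t\in[t_j,t_j+1].
\end{equation}
Write $\phi_i=(\zeta_i-\bar\zeta)/\eta_j$ and $\Theta=\bar\zeta/\eta_j$. Then $D_j=-X_j\sin\Theta+Y_j\cos\Theta$, where
\[
X_j=\frac{\eta_j}N\sum_i\int\chi(t-t_j)|p_j|(1-\cos\phi_i)\,dt,\qquad
Y_j=\frac{\eta_j}N\sum_i\int\chi(t-t_j)|p_j|\sin\phi_i\,dt .
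\]
Since $s_j=jT_j$ and $\mu_0<\mu_1$, the upper bound in \eqref{two} gives $|\phi_i|\le1$ during the pulse for all large $j$. Then $1-\cos\phi_i\ge\phi_i^2/3$, and the lower bound in \eqref{two} gives
\begin{equation}\label{X}
X_j\ge C^{-1}e^{(\beta_0+\mu_0-2\mu_1)s_j}(\xi^Ty)^2=C^{-1}e^{4bs_j}(\xi^Ty)^2 .
\end{equation}

Call a state $x(T_j)$ in the ball of radius $\Gamma_j$ \emph{bad} if
\[
|\xi^Ty|<e^{-bs_j}\qquad\text{or}\qquad|D_j|<e^{-bs_j}X_j .
\]
The first condition describes a slab, which meets the ball in volume at most $C\Gamma_j^{Nd}e^{-bs_j}$. For the second, move $x(T_j)$ along a line with direction $\one\otimes q_0(T_j)/\sqrt N$. This leaves $X_j$ and $Y_j$ unchanged. It changes $\Theta$ at the speed $e^{\omega's_j}/(\eta_j\sqrt N)$, which is at least $1$ for large $j$. On the line, $|D_j|\ge X_j|\sin(\Theta+\varphi)|$ for a constant $\varphi$. The second condition thus holds on a part of the chord of length at most $C\Gamma_je^{-bs_j}$. By Fubini's theorem, all bad states together have volume at most $C\Gamma_j^{Nd}e^{-bs_j}$.

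The initial states that are bad at time $T_j$ therefore have measure at most
\[
C\exp\big((2C_1Nd-bj)T_j\big),
\]
which is summable in $j$. By the Borel--Cantelli lemma, almost every initial state in the ball is bad for only finitely many $j$. For such a state, \eqref{X} gives $|D_j|\ge C^{-1}e^{bs_j}$ for all large $j$. This rules out \eqref{Dbound} for every $c$ and every $M$. Letting $\Gamma$ run through the positive integers completes the proof.
\end{proof}

\begin{rmk}
These networks satisfy the design criterion of \cite[Theorem 2]{Xi}, which takes $K=B^TP$ with
\[
A^TP+PA+P\big(\lambda_{\max}^2BRB^T-2\lambda_{\min}BB^T+I\big)P+3\lambda_{\max}Q+\gamma_f^2I=0 .
\]
Indeed, take $P$ from \eqref{P} and $B=\sqrt k\,P^{-1/2}$, so that $BK=kI$. The terms without $Q$ and $R$ sum to $A^TP+PA+P^2-2\kappa P+\gamma_f^2I<0$. For any small $R>0$, the equation then defines a matrix $Q>0$. So the Riccati criterion, although it ensures guaranteed-cost consensus, does not ensure an asymptotic phase. By Lemma \ref{rate} and Theorem \ref{suff}, it does ensure one after a term $2\mu P$ with $\mu>0$ and $m\mu\ge\mu_*$ is added to its left side. Theorem \ref{main} shows that the bound $\mu_*/m$ on the certified rate is the best possible under (A1) or (A2).
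\end{rmk}

The time dependence can be stored in one more state without changing either threshold.

\begin{thm}\label{aut}
Under the hypotheses of Theorem \ref{main}(iii), the matrix $\tilde A=\diag(A,\omega-\gamma)$ has the same $\omega$ and $\mu_*$ as $A$. There is a smooth time-invariant $\tilde f\in\F_m$ on $\R^{d+1}$ such that, on every fixed connected graph with $N\ge2$ and $k\lambda_2=\kappa$, the network with data $\tilde A$, $\tilde f$ and $BK=kI_{d+1}$ has an escaping trajectory.
\end{thm}

\begin{proof}
The new eigenvalue adds to the pseudospectrum a disc whose real parts fill $(\omega-2\gamma,\omega)$. By Section \ref{s7}, the pseudospectrum of $A$ already has all these real parts. So $\omega$ and $\mu_*$ do not change.

Let $f$ be given by \eqref{f}. Take $P$ and $\delta$ from \eqref{P}, decreasing $\delta$ so that $\delta<\min\{\gamma,\omega\}$. Since $f(t,0)=0$, differentiating $\sum_ix_i^TPx_i$ along the time-varying network gives
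\begin{equation}\label{growth}
|x(t)|\le Ce^{(\omega-\delta)t}|x(0)| .
\end{equation}
From \eqref{f}, $|\partial_tf|\le C(1+|x|)$. If $m=2$, then also $\|\partial_tD_xf\|\le C(1+|x|)$ and $|\partial_t^2f|\le C(1+|x|)^2$.

Put $a=\omega-\delta/2>0$. Let $\sat$ be a smooth function with $\sat(v)=v$ for $|v|\le1$, $0\le\sat'\le1$, and $\sat'(v)=0$ for $|v|\ge2$. It acts on vectors by coordinates. For $\delta_0>0$ and $h_0\ge1$ define
\[
\tilde f(x,h)=\begin{pmatrix}\hat f(x,h)\\(\gamma-\delta/2)h\end{pmatrix},\qquad
\hat f(x,h)=f\Big(\frac1a\log\frac h{h_0},\ \delta_0h\sat\Big(\frac x{\delta_0h}\Big)\Big)\quad(h\ge h_0),
\]
with $\hat f=0$ for $h<h_0$. This is smooth because $f$ vanishes for $t\le1$. The saturated argument has norm at most $C\delta_0h$. Its $x$-derivative has norm at most $1$, its $h$-derivative has norm at most $C\delta_0$, and its second derivatives are bounded for $h\ge h_0$. The chain rule gives
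\[
\|D_x\hat f\|\le\gamma_f,\qquad|\partial_h\hat f|\le C(h_0^{-1}+\delta_0).
\]
For $m=2$ it also gives bounded second derivatives, because each derivative in the time argument comes with a factor $1/(ah)$. So $\tilde f\in\F_m$ when $\delta_0$ is small and $h_0$ is large.

The last state of an isolated agent satisfies $\dot h=ah$. Start all agents with $h_i(0)=h_0$, and choose a small $x(0)$ whose trajectory escapes in Theorem \ref{main}(iii). By \eqref{growth}, the saturation never acts. Thus $h_i(t)=h_0e^{at}$, and $x(t)$ is that escaping trajectory.

Suppose that an agent solution $(c,h)$ stays at bounded distance from the average. Then $h(t)=h_0e^{at}$. By \eqref{growth}, the saturation does not act on $c$ for large $t$. So $c$ eventually coincides with a solution of \eqref{agent} at bounded distance from $\bar x$, which is a contradiction.
\end{proof}

\begin{cor}\label{zero}
Let $A=0$, $BK=kI$ and $k\lambda_{\min}\ge\gamma$, so that the network synchronizes exponentially for every $f\in\F_1$. For $d\ge2$, all trajectories have an asymptotic phase for all $f\in\F_m$ if and only if
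\[
k\lambda_{\min}\ge2\gamma\quad(m=1),\qquad k\lambda_{\min}\ge\tfrac32\gamma\quad(m=2).
\]
For $d\ge3$, the same equivalence holds within the time-invariant members of $\F_m$.
\end{cor}

\begin{proof}
Here $\omega=\mu_*=\gamma$, and (A1) holds in dimension at least two. Apply Theorem \ref{main}, using for necessity a constant signal on a graph with $\lambda_2=\lambda_{\min}$. For the last claim, apply Theorem \ref{aut} in dimension $d-1$, where $\tilde A=0$.
\end{proof}

\begin{cor}\label{dim}
If $A$ is normal and $f\in\F_m$, then synchronization at rate $2d\gamma/m$ ensures an asymptotic phase, for any $B$ and $K$ and however large $\|A\|$ is. For $d\ge2$, no smaller rate ensures it for all symmetric $A$ and all $f\in\F_m$. For $d\ge3$, no rate below $2(d-1)\gamma/m$ ensures it for all symmetric $A$ and all time-invariant $f\in\F_m$.
\end{cor}

\begin{proof}
By \eqref{normal}, $[0,\mu_*)$ is covered by $d$ intervals of length $2\gamma$. So $\mu_*\le2d\gamma$, and Theorem \ref{suff} applies. For $0<\varepsilon<\gamma$ take
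\[
A=-(\gamma-\varepsilon)\diag(1,3,\dots,2d-1).
\]
Then $\omega=\varepsilon$, $\mu_*=2d\gamma-(2d-1)\varepsilon$, and (A1) holds for $d\ge2$. Given $0<\mu<2d\gamma/m$, choose $\varepsilon$ so that $m\mu<\mu_*$, and apply Theorem \ref{main} with $\kappa=\omega+\mu$. The last claim follows from Theorem \ref{aut} applied in dimension $d-1$.
\end{proof}

\begin{rmk}
In the last example the matrix $A$ is Hurwitz, and coupling strength $\varepsilon$ already guarantees consensus. The strength needed to guarantee an asymptotic phase tends to $2d\gamma/m$ as $\varepsilon\to0$. The ratio of the two strengths is therefore unbounded, even for $d=2$.
\end{rmk}

\section{An explicit example}\label{s5}

The following time-invariant example has order two, the least order allowed by Theorem \ref{scalar}. Its nonlinearity is Lipschitz but not everywhere differentiable, and its gain is diagonal. In return, the conclusion holds for every switching signal. Let $x_i=(y_i,\theta_i)^T$, $A=0$, $B=I_2$, $K=\diag(k_1,k_2)$ and
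\[
f(y,\theta)=\begin{pmatrix}0\\|\sin(\theta-\psi(y))|\end{pmatrix},\qquad\psi(y)=\sqrt{1+y^2}.
\]

\begin{thm}\label{planar}
Every solution of the isolated agent converges to an equilibrium. If $0<2k_1\lambda_{\max}<1<k_2\lambda_{\min}$, then the network synchronizes exponentially. Nevertheless, $\theta_i(t)\to+\infty$ for all $i$, for every switching signal and every initial state in which the $y_i(0)$ are not all equal.
\end{thm}

\begin{proof}
For an isolated agent, $y$ is constant and $\phi=\theta-\psi(y)$ satisfies $\dot\phi=|\sin\phi|$. So $\phi$ is nondecreasing, cannot cross a multiple of $\pi$, and converges.

In the network, let $\E_y$ and $\E_\theta$ be the root mean square disagreements of the two coordinates. The vector $y$ satisfies $\dot y=-k_1L_{\sigma(t)}y$. Hence each $y_i$ stays in the interval spanned by the initial values, and
\[
e^{-k_1\lambda_{\max}t}\E_y(0)\le\E_y(t)\le e^{-k_1\lambda_{\min}t}\E_y(0).
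\]
The second component of $f$ is $1$-Lipschitz in each variable, so
\[
\tfrac12\tfrac{d}{dt}\E_\theta^2\le-(k_2\lambda_{\min}-1)\E_\theta^2+\E_\theta\E_y .
\]
These bounds give exponential synchronization.

Put $\phi_i=\theta_i-\psi(y_i)$, and let $\bar\phi$ be their average. Then
\[
\dot{\bar\phi}=\frac1N\sum_i|\sin\phi_i|+\frac{k_1}{2N}\sum_{i,l}w_{\sigma(t),il}(y_i-y_l)\big(\psi'(y_i)-\psi'(y_l)\big).
\]
On the interval that contains the $y_i$, the function $\psi''$ has a positive lower bound. The last sum is thus at least a positive multiple of $\E_y^2$, and
\begin{equation}\label{drift}
\dot{\bar\phi}\ge\frac1N\sum_i|\sin\phi_i|+c_0e^{-\beta t},\qquad\beta=2k_1\lambda_{\max}<1,\quad c_0>0 .
\end{equation}
So $\bar\phi$ increases strictly. Suppose that it has a finite limit $\phi_\infty$. Then all $\phi_i$ tend to $\phi_\infty$, and \eqref{drift} forces $\sin\phi_\infty=0$. For large $t$, it follows that $|\sin\phi_i|\ge\beta|\phi_i-\phi_\infty|$. The positive function $h=\phi_\infty-\bar\phi$ then satisfies
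\[
\frac d{dt}\big(e^{\beta t}h\big)\le-c_0
\]
for almost all large $t$, which is impossible. Hence $\bar\phi\to+\infty$, and so does every $\theta_i$.
\end{proof}

\section{Conclusions}\label{s6}

Exponential guaranteed-cost consensus does not imply that the consensus function of a Lipschitz nonlinear network obeys the agent dynamics. The implication holds for scalar agents, and in any dimension once the synchronization rate reaches $\mu_*/m$. For identity coupling under (A1) or (A2), the coupling strength $\omega+\mu_*/m$ is the exact threshold over time-varying nonlinearities. It remains exact over time-invariant nonlinearities for the agent with one added state. This marks how far the first theorem of \cite{Xi} can be recovered for these agents.

The converse results use fully actuated agents. For underactuated agents, and for linear parts outside (A1) and (A2), Theorem \ref{suff} is only shown to be sufficient, and the exact threshold is not determined here. It also remains open whether the constants in Corollary \ref{zero} are exact for time-invariant agents of order two.

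\section{Appendix}\label{s7}

The strict bounded real lemma \cite{Boyd} is used in the following form. If a real matrix $M$ is Hurwitz and $\min_{\nu\in\R}s_{\min}(M-\ii\nu I)>\gamma_f\ge0$, then there is $P=P^T>0$ with $M^TP+PM+P^2+\gamma_f^2I<0$.

The open $\gamma$-pseudospectrum $\{s\in\mathbb C:s_{\min}(A-sI)<\gamma\}$ is bounded. It contains the open disc of radius $\gamma$ about each eigenvalue, and each of its connected components contains an eigenvalue \cite[Section 2]{TE}. There are thus finitely many components, and the real parts of each one form an open interval of length at least $2\gamma$. One of these intervals has right endpoint $\omega$, so it contains $(\omega-2\gamma,\omega)$.

\begin{thebibliography}{99}
\bibitem{SS} L. Scardovi and R. Sepulchre, Synchronization in networks of identical linear systems, \emph{Automatica} 45 (2009), 2557--2562.
\bibitem{BM} G. Barkai and I.-C. Mor\u{a}rescu, How network perturbations distort agreement trajectories in LTI multi-agent systems, arXiv:2607.18913, 2026.
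\bibitem{Yang} T. Yang, Z. Meng, G. Shi, Y. Hong and K. H. Johansson, Network synchronization with nonlinear dynamics and switching interactions, arXiv:1401.6541, 2014.
\bibitem{Xi} J. Xi, Z. Fan, H. Liu and T. Zheng, Guaranteed-cost consensus for multiagent networks with Lipschitz nonlinear dynamics and switching topologies, arXiv:1802.07916, 2018.
\bibitem{LC} W. Lu and T. Chen, New approach to synchronization analysis of linearly coupled ordinary differential systems, \emph{Physica D} 213 (2006), 214--230.
\bibitem{PL} E. Panteley and A. Lor\'ia, Synchronization and dynamic consensus of heterogeneous networked systems, \emph{IEEE Trans. Automat. Control} 62 (2017), 3758--3773.
\bibitem{LS} J. G. Lee and H. Shim, A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling, \emph{Automatica} 117 (2020), 108952.
\bibitem{Hirsch} M. W. Hirsch, Asymptotic phase, shadowing and reaction-diffusion systems, in \emph{Differential Equations, Dynamical Systems, and Control Science}, Dekker, 1994, 87--99.
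\bibitem{BH} M. Bena\"im and M. W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, \emph{J. Dynam. Differential Equations} 8 (1996), 141--176.
\bibitem{Mik} M. Miklav\v{c}i\v{c}, A sharp condition for existence of an inertial manifold, \emph{J. Dynam. Differential Equations} 3 (1991), 437--456.
\bibitem{Thieme} H. R. Thieme, Asymptotically autonomous differential equations in the plane, \emph{Rocky Mountain J. Math.} 24 (1994), 351--380.
\bibitem{Perron} O. Perron, Die Stabilit\"atsfrage bei Differentialgleichungen, \emph{Math. Z.} 32 (1930), 703--728.
\bibitem{EKZ} A. Eden, S. V. Zelik and V. K. Kalantarov, Counterexamples to regularity of Ma\~n\'e projections in the theory of attractors, \emph{Russian Math. Surveys} 68 (2013), 199--226.
\bibitem{Boyd} S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}, SIAM, 1994.
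\bibitem{TE} L. N. Trefethen and M. Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.
\end{thebibliography}

\end{document}
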